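\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{rmk}{Remark}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\epsL}{\underline{\epsilon}}
\newcommand{\epsU}{\overline{\epsilon}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\qedstar}{\hfill $\star$}

\title{A Short Proof of the Risk Theorem for Optimization with Relaxation, with an Application to Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Campi and Garatti showed that the \emph{risk} of the solution to a convex program with relaxed random constraints lies, with high confidence, in a narrow interval determined by the \emph{complexity}, the number of constraints that the solution violates or meets with equality. We give a short, self-contained proof of this two-sided theorem, with the same interval and confidence, in any vector space. The idea is to count equality in the risk, just as it is counted in the complexity. One convexity argument then yields an exact formula for the joint law of the two quantities, with no non-degeneracy condition to verify, and a weighted sum of this formula over sample sizes gives the theorem. No optimization problem over measures is needed. We also give short proofs of the explicit bounds on the interval and of the risk theorem for support vector machines, the latter without perturbing the data.
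\end{abstract}

\noindent\textbf{Keywords:} optimization with relaxation, scenario approach, risk, complexity, support vector machines

\section{Introduction}

Many learning methods select a decision $x$ by weighing a cost $c(x)$ against requirements $f(x,\delta_i)\le 0$, one for each observation $\delta_i$. If a requirement may be missed at a price $\rho\ge0$ per unit of excess, the decision $x^\ast$ comes from the program
\begin{align}
\label{program}
\min_{x\in\calX,\ \xi_1,\ldots,\xi_N\ge0} &\quad c(x)+\rho\sum_{i=1}^N\xi_i\\
\text{subject to:} &\quad f(x,\delta_i)\le\xi_i,\quad i=1,\ldots,N.\nonumber
\end{align}

\begin{example}[Support Vector Machine - SVM]
\label{ex:svm}
An observation $\delta=(\bu,y)$ consists of a point $\bu$ of a Hilbert space $\calU$ and a label $y\in\{-1,1\}$. The classifier $\mathrm{sign}(\langle w^\ast,\bu\rangle-b^\ast)$ of \citet{CV95} is obtained from \eqref{program} with $\rho>0$ and
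\[
x=(w,b)\in\calU\times\mathbb{R},\qquad c(x)=\|w\|^2,\qquad f(x,\delta)=1-y(\langle w,\bu\rangle-b).
\]
Every misclassified observation has $f(x^\ast,\delta)>0$. \qedstar
\end{example}

Suppose that the observations are drawn independently from a probability $\prob$. The \emph{risk} of a decision $x$ and the \emph{complexity} of the solution are
\[
V(x)=\prob\{\delta: f(x,\delta)>0\},\qquad s^\ast=\#\{i\le N: f(x^\ast,\delta_i)\ge0\}.
\]
The user wants to know $V(x^\ast)$, which depends on the unknown $\prob$, and can read $s^\ast$ off the data. The main theorem of \citet[Theorem 1]{CG21} links the two: with probability at least $1-\beta$, the risk belongs to an interval $[\epsL(s^\ast),\epsU(s^\ast)]$ whose definition does not involve $\prob$. Our purpose is to prove this theorem as directly as possible.

\subsection{Previous results and their proofs}

The theorem belongs to the scenario approach of \citet{CC05}. For its proof, \citet{CG21} refer to the Euclidean case, Theorem 4 of \citet{GC22}. That proof has two layers. The relaxed program is first recast as an abstract decision scheme, which must be shown to be non-degenerate: almost surely, the observations whose individual removal changes the decision suffice to determine it. The probability of error for such schemes is then bounded by the value of a generalized moment problem, which is studied by duality. This method originates in \citet{CG18}. A two-sided bound for compression functions is proved in \citet[Theorem 7]{CG23}, also through optimization over measures.

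The closest simplification known to us is due to \citet{PT26}, who replace duality with elementary counting across sample sizes. They treat the one-sided bound of \citet[Theorem 4]{CG23}, which gives no lower limit for the risk. \citet{Cal26a,Cal26b} obtains exact moment identities and sharp upper tails for decision rules that obey suitable combinatorial axioms.

\subsection{Contributions of this paper}

\begin{itemize}
\item[\textbf{(a)}] Section \ref{sec:theory} proves the whole of Theorem 1 of \citet{CG21}, including its claims about the roots that define the interval. The proof quotes no result from the literature. It works with
\[
W(x)=\prob\{\delta: f(x,\delta)\ge0\}
\]
in place of $V(x)$. This removes the first of the two layers above, and the second reduces to one displayed inequality. The non-accumulation assumption of the original theorem says precisely that $W=V$, and is used for nothing else.
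\item[\textbf{(b)}] Section \ref{sec:explicit} recovers the explicit bounds of \citet[Theorem 2]{CG21}. A single inequality between binomial probabilities controls both ends of the interval.
\item[\textbf{(c)}] Section \ref{sec:svm} recovers their theorems on SVM. Non-accumulation fails for SVM, which led Campi and Garatti to perturb the constraints and pass to a limit. Our result for $W$ applies to the unperturbed program.
\end{itemize}

\section{Risk Assessment for the Relaxed Program}
\label{sec:theory}

The assumptions are those of \citet{CG21}, except that $\calX$ need not be a whole vector space.

\begin{assumption}[setup]
\label{a:setup}
The domain $\calX$ is a convex subset of a real vector space of any dimension. The real functions $c$ and $f(\cdot,\delta)$, $\delta\in\Delta$, are convex on $\calX$. The observations are independent draws from a probability space $(\Delta,\mathcal{D},\prob)$. \qedstar
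\end{assumption}

\begin{assumption}[existence and uniqueness]
\label{a:unique}
For every $m\ge0$ and every $\delta_1,\ldots,\delta_m$, program \eqref{program} with $m$ in place of $N$ attains its minimum. Exactly one optimal $x$ remains after ties, if any, are broken by minimizing in turn fixed convex functions $h_1(x),h_2(x),\ldots$ \qedstar
\end{assumption}

\begin{assumption}[non-accumulation]
\label{a:nonacc}
$\prob\{\delta:f(x,\delta)=0\}=0$ for all $x\in\calX$. \qedstar
\end{assumption}

As usual in this subject, $f(x^\ast,\delta)$ is understood to be jointly measurable in the sample and in $\delta$, for every sample size.

\begin{theorem}
\label{th:main}
Fix $N\ge1$ and $\beta\in(0,1)$. For $k=0,\ldots,N$, let
\begin{equation}
\label{poly}
P_k(t)=\binom Nk t^{N-k}-\frac{\beta}{2N}\sum_{m=k}^{N-1}\binom mk t^{m-k}-\frac{\beta}{6N}\sum_{m=N+1}^{4N}\binom mk t^{m-k},
\end{equation}
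where the first sum is empty for $k=N$. If $k<N$, then $P_k$ has exactly two roots $\underline t(k)<\overline t(k)$ in $[0,\infty)$. The polynomial $P_N$ has exactly one root $\overline t(N)$ there, and we set $\underline t(N)=0$. Define $\epsL(k)=\max\{0,1-\overline t(k)\}$ and $\epsU(k)=1-\underline t(k)$. Under Assumptions \ref{a:setup} and \ref{a:unique},
\begin{equation}
\label{mainW}
\prob^N\{\epsL(s^\ast)\le W(x^\ast)\le\epsU(s^\ast)\}\ge1-\beta.
\end{equation}
If Assumption \ref{a:nonacc} also holds, then
\begin{equation}
\label{mainV}
\prob^N\{\epsL(s^\ast)\le V(x^\ast)\le\epsU(s^\ast)\}\ge1-\beta.
\end{equation}
\end{theorem}

\begin{proof}
Let $q_{m,k}(t)=\binom mk t^{m-k}$ for $m\ge k$ (with $0^0=1$), and $q_{m,k}=0$ for $m<k$. Then
\[
P_k=q_{N,k}-\sum_{m=0}^{4N}\lambda_m q_{m,k},
\]
where $\lambda_m=\beta/(2N)$ for $m<N$, $\lambda_N=0$, and $\lambda_m=\beta/(6N)$ for $m>N$. These weights add up to $\beta$.

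Extend the sample to $4N$ independent observations, and write $\Pr$ and $\E$ for probability and expectation. Let $x_m$ and $s_m$ be the solution and the complexity for the first $m$ observations, so that $x_N=x^\ast$ and $s_N=s^\ast$.

\medskip\noindent
\emph{Step 1: the roots.} On $[0,\infty)$, the polynomial $P_N$ decreases strictly from $1$ to $-\infty$, so it has one root. Let $k<N$. Then $P_k(0)=-\lambda_k<0$. For $t>0$, the sign of $P_k$ is that of $1-\Psi$, where $\Psi=\sum_m\lambda_mq_{m,k}/q_{N,k}$. This is a positive combination of integer powers of $t$, among them $t^{-1}$ and $t$. Hence $\Psi$ is strictly convex and tends to $\infty$ at both ends of $(0,\infty)$. At $t=1-k/N$, the ratio
\[
\frac{q_{m,k}(t)}{q_{m-1,k}(t)}=\frac{1-k/N}{1-k/m}\qquad(m>k)
\]
is at least $1$ for $m\le N$ and at most $1$ for $m>N$. So $q_{m,k}(t)$ is largest for $m=N$, and $\Psi(t)\le\beta<1$. Thus $P_k$ has exactly two roots, one on each side of $1-k/N$, and is positive only between them. For every $k\le N$ we have found that
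\begin{equation}
\label{interval}
I(k):=[\epsL(k),\epsU(k)]=\{v\in[0,1]:P_k(1-v)\ge0\},\qquad k/N\in I(k).
\end{equation}

\medskip\noindent
\emph{Step 2: strictly satisfied constraints can be added or removed.} Let $k\le m$. We claim that
\begin{equation}
\label{slack}
\text{if some }x\in\{x_k,x_m\}\text{ has }f(x,\delta_i)<0\text{ for all }k<i\le m,\text{ then }x_k=x_m.
\end{equation}
Eliminating the $\xi_i$'s from \eqref{program} shows that $x_n$ is the unique minimizer, in lexicographic order, of the list of convex functions
\[
\Phi_n(x)=\Big(c(x)+\rho\sum_{i=1}^n\max\{0,f(x,\delta_i)\},\ h_1(x),\ h_2(x),\ldots\Big).
\]
Name the two indices $a$ and $b$ so that $x_a$ is the point in the hypothesis of \eqref{slack}, and suppose that $x_b\ne x_a$. Put $z=(1-\theta)x_a+\theta x_b$. For small $\theta>0$, convexity gives $f(z,\delta_i)<0$ for all $k<i\le m$, so $\Phi_a$ and $\Phi_b$ agree at $z$ as well as at $x_a$. Then, lexicographically,
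\[
\Phi_a(z)=\Phi_b(z)\le(1-\theta)\Phi_b(x_a)+\theta\,\Phi_b(x_b)<\Phi_b(x_a)=\Phi_a(x_a).
\]
The first inequality holds entry by entry, by convexity, and the second holds because $\Phi_b(x_b)<\Phi_b(x_a)$. This contradicts the optimality of $x_a$.

\medskip\noindent
\emph{Step 3: summing over sample sizes.} For $k\le m$, consider the sign pattern
\[
f(x,\delta_i)\ge0\quad\text{for }i\le k,\qquad f(x,\delta_i)<0\quad\text{for }k<i\le m.
\]
By \eqref{slack}, $x_m$ has this pattern if and only if $x_k$ has it, and then $x_m=x_k$. For $x_k$, the first half of the pattern says that $s_k=k$. Given $\delta_1,\ldots,\delta_k$, the second half has probability $(1-W(x_k))^{m-k}$. The event $\{s_m=k\}$ splits into $\binom mk$ patterns, which differ only by a permutation of the observations, and a permutation changes neither $x_m$ nor the law of the sample. Therefore, for every Borel set $A$,
\begin{equation}
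\label{law}
\Pr\{s_m=k,\ W(x_m)\in A\}=\E\Big[q_{m,k}\big(1-W(x_k)\big)\,\mathbf 1\{s_k=k,\ W(x_k)\in A\}\Big].
\end{equation}
For $m<k$ this also holds, both sides being zero.

Take $k\le N$ and $A=[0,1]\setminus I(k)$. By \eqref{interval}, $q_{N,k}(1-v)<\sum_m\lambda_mq_{m,k}(1-v)$ for $v\in A$. So \eqref{law} gives
\begin{equation}
\label{average}
\Pr\{s_N=k,\ W(x_N)\notin I(k)\}\le\sum_{m=0}^{4N}\lambda_m\Pr\{s_m=k,\ W(x_m)\notin I(k)\}.
\end{equation}
Sum over $k=0,\ldots,N$. For each $m$ the events on the right are disjoint, so the total is at most $\sum_m\lambda_m=\beta$. This proves \eqref{mainW}. Under Assumption \ref{a:nonacc} we have $W=V$, which gives \eqref{mainV}.
\end{proof}

Inequality \eqref{average} explains the polynomial \eqref{poly}. A pair (complexity, risk) is excluded when it is more than $1/\beta$ times as likely under a random sample size, equal to $m$ with probability $\lambda_m/\beta$, as under the actual size $N$. Such pairs can have total probability at most $\beta$ under the actual size.

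\begin{rmk}[Role of non-accumulation]
Since $V\le W$, the upper limit in \eqref{mainV} is valid without Assumption \ref{a:nonacc}, in agreement with the results on upper bounds in \citet{CG23}. The lower limit is not. If $\calX$ is one point and $f\equiv0$, then $s^\ast=N$ and $V(x^\ast)=0$, while $\epsL(N)\to1$ by Theorem \ref{th:explicit} below. Here $W(x^\ast)=1$: in general, it is $W$ that the complexity estimates. \qedstar
\end{rmk}

\subsection{Comparison with existing proofs, and asymptotic results}
\label{sec:explicit}

Several ingredients above are known. Under non-degeneracy, formula \eqref{law} is the starting point of \citet{CG18} and \citet{GC22}. The counting behind it appears in \citet{CG08} and, in computational geometry, in \citet{CS89}. The weights $\lambda_m$ come from the dual solution of \citet{GC22}, and \eqref{average} is the inequality that weak duality expresses there. Bypassing the optimization problem is what \citet{PT26} did for the one-sided bound. The function $\Psi$, and the fact that $1-k/N$ separates the roots, are in \citet{CG23}.

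The saving comes from the route to \eqref{law}. The original proof classifies observations by whether their removal changes the decision. It must then show that these observations determine the decision and that there are $s^\ast$ of them. Both facts can fail for particular samples, and need a probabilistic argument based on Assumption \ref{a:nonacc}. We classify observations only by the sign of $f$. All that is then needed is \eqref{slack}, a form of the familiar fact that local minima of convex problems are global, and it holds for every sample. Repeated observations and redundant active constraints require no attention.

Moreover, \eqref{law} is an equality. The corresponding relation in \citet{PT26} is an inequality, which bounds probabilities at size $N$ by those at smaller sizes. It covers general preferent compressions, which our argument does not. The lower limit on the risk, however, needs the comparison with \emph{larger} sizes, and the equality supplies both comparisons at once.

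We turn to the width of the interval.

\begin{theorem}
\label{th:explicit}
For $0\le k\le N$, let $L=\ln\frac{30(k+1)}{\beta}$ and $R=\sqrt{2(k+1)L}+2L+1$. Then
\begin{equation}
\label{explicit}
\frac{k-2R}{N}\le\epsL(k)\le\frac kN\le\epsU(k)\le\frac{k+R}{N}.
\end{equation}
In particular, with $C=51$, for $k\ge1$ both $\epsL(k)$ and $\epsU(k)$ are within
\[
C\,\frac{\sqrt k\ln\frac1\beta+\sqrt k\ln k+1}{N}
\]
of $k/N$, while $\epsL(0)=0$ and $\epsU(0)\le C(\ln\frac1\beta+1)/N$.
\end{theorem}

\begin{proof}
The proof is in Appendix \ref{app:explicit}.
\end{proof}

The second assertion is Theorem 2 of \citet{CG21}. Bounds of the same order as \eqref{explicit} are in \citet[Proposition 8]{CG23}. For fixed $\beta$, the interval shrinks to $k/N$ at the rate $\sqrt{\ln N/N}$, uniformly in $k$. Under Assumptions \ref{a:setup}--\ref{a:nonacc}, it follows that $V(x^\ast)-s^\ast/N\to0$ in probability. \citet{GC26} remove the logarithm from the one-sided bound by choosing different weights.

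\section{Application to Support Vector Machines}
\label{sec:svm}

\citet{CG21} obtain their results on support vector regression and data description by direct application of \eqref{mainV}, and we have nothing to simplify there. SVM is different: at $w=0$, $b=\pm1$, the function $f$ of Example \ref{ex:svm} vanishes on a whole class, so Assumption \ref{a:nonacc} fails. We use \eqref{mainW} instead. Assumption \ref{a:setup} clearly holds, and only Assumption \ref{a:unique} needs checking.

\medskip\noindent
\emph{Existence}: Projecting $w$ onto the span of $\bu_1,\ldots,\bu_m$ preserves the constraints and does not raise the cost. On this span we have a feasible finite-dimensional quadratic program. Its minimum is attained, because a quadratic function that is bounded below on a nonempty polyhedron attains its infimum there \citep{FW56}.

\medskip\noindent
\emph{Uniqueness}: Strict convexity of $\|w\|^2$ determines $w^\ast$. The optimal values of $b$ then form a closed interval. Following \citet{CG21}, we select its unique point closest to $-1$, that is, $h_1(w,b)=|b+1|$.

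\begin{assumption}
\label{a:svm}
$\prob\{(\bu,y):\langle a,\bu\rangle=r\}=0$ for every nonzero $a\in\calU$ and every $r\in\mathbb R$. \qedstar
\end{assumption}

Let $N_+$ and $N_-$ be the numbers of labels $1$ and $-1$ in the sample. Put $\tilde s=s^\ast$ if $w^\ast\ne0$, and $\tilde s=\min\{N_+,N_-\}$ if $w^\ast=0$. The next statement contains Theorems 5 and 6 of \citet{CG21}.

\begin{theorem}[Violation and misclassification of SVM]
\label{th:svm}
Under Assumption \ref{a:svm},
\[
\prob^N\{\epsL(\tilde s)\le V(w^\ast,b^\ast)\le\epsU(\tilde s)\}\ge1-3\beta.
\]
With or without Assumption \ref{a:svm},
\[
\prob^N\big\{\prob\{(\bu,y)\text{ is misclassified}\}\le V(w^\ast,b^\ast)\le\epsU(\tilde s)\big\}\ge1-3\beta.
\]
\end{theorem}

\begin{proof}
The proof is in Appendix \ref{app:svm}.
\end{proof}

\appendix

\section{Proof of Theorem \ref{th:explicit}}
\label{app:explicit}

Like \citet{CG21}, we turn the sums in \eqref{poly} into binomial tails. We use the Chernoff bounds \citep[Theorem 2.1]{JLR00} in the following form: if $B$ is binomial with mean $\mu>0$ and $d\ge0$, then
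\begin{equation}
\label{chernoff}
\Pr\{B\le\mu-d\}\le e^{-d^2/(2\mu)},\qquad \Pr\{B\ge\mu+d\}\le e^{-d^2/(2(\mu+d))}.
\end{equation}

\noindent
\emph{One inequality for the whole interval.} Let $v\in I(k)$, and abbreviate $q_m=q_{m,k}(1-v)$. By \eqref{interval}, $Nq_N\ge\frac\beta6\sum_{m\ne N}q_m$, and hence $(N+1)q_N\ge\frac\beta6\sum_{m=0}^{4N}q_m$. Let $B_n$ count the successes in the first $n$ of a sequence of independent trials with success probability $v$. Then $v^{k+1}q_m$ is the probability that success number $k+1$ occurs at trial $m+1$. Multiplying by $v^{k+1}$ and using $(N+1)\binom Nk=(k+1)\binom{N+1}{k+1}$, we get
\begin{equation}
\label{binomial}
(k+1)\Pr\{B_{N+1}=k+1\}\ge\frac\beta6\Pr\{B_{4N+1}>k\}.
\end{equation}

\noindent
\emph{Bounding the endpoints.} We claim that
\begin{equation}
\label{claim}
|Nv-k|\le R\qquad\text{for all }v\in I(k)\text{ with }Nv\ge k/2.
\end{equation}
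If $Nv<1/2$, then $k=0$ and the claim is trivial. Otherwise the mean $\nu$ of $B_{4N+1}$ is at least $\max\{2k,2\}$, so $\Pr\{B_{4N+1}\le k\}\le e^{-\nu/8}\le e^{-1/4}<4/5$. Set $d=|(N+1)v-(k+1)|$. By \eqref{binomial} and \eqref{chernoff},
\[
e^{-L}=\frac{\beta}{30(k+1)}\le\Pr\{B_{N+1}=k+1\}\le\exp\Big(-\frac{d^2}{2(k+1+d)}\Big).
\]
Thus $d^2\le2L(k+1+d)$, which implies $d\le\sqrt{2(k+1)L}+2L$. Since $|Nv-k|\le d+1$, claim \eqref{claim} follows.

Recall that $k/N\in I(k)$. Applying \eqref{claim} to $v=\epsU(k)$, and then to the midpoint $v=\frac12(\epsL(k)+k/N)$, gives \eqref{explicit}.

\medskip\noindent
\emph{The constant.} For $k\ge1$ we have $1\le L\le\ln60+\ln k+\ln\frac1\beta$ and $\sqrt k\le1+\sqrt k\ln k$. Therefore
\[
2R\le10\sqrt k\,L\le10(1+\ln60)\Big(\sqrt k\ln\tfrac1\beta+\sqrt k\ln k+1\Big),
\]
and $10(1+\ln60)<51$. For $k=0$ we have $L\ge2$, so $R\le4L\le14(\ln\frac1\beta+1)$. \qed

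\section{Proof of Theorem \ref{th:svm}}
\label{app:svm}

We keep the division into three cases of \citet{CG21}. Apply \eqref{mainW} to the SVM program, and also to the two programs in which $\calX$ is a single point and $f=y$ or $f=-y$. The latter have complexities $N_+$ and $N_-$. With probability at least $1-3\beta$, all of the following hold:
\begin{equation}
\label{three}
W(w^\ast,b^\ast)\in I(s^\ast),\qquad\prob\{y=1\}\in I(N_+),\qquad\prob\{y=-1\}\in I(N_-).
\end{equation}
Fix a sample that satisfies \eqref{three}.

Suppose that $w^\ast\ne0$. Then $V(w^\ast,b^\ast)\le W(w^\ast,b^\ast)\le\epsU(\tilde s)$. Moreover, $f(x^\ast,\delta)=0$ forces $\langle w^\ast,\bu\rangle=b^\ast\pm1$. Under Assumption \ref{a:svm} this has probability zero, so $V(w^\ast,b^\ast)=W(w^\ast,b^\ast)\in I(\tilde s)$.

Suppose that $w^\ast=0$. Then $b^\ast$ is the minimizer closest to $-1$ of
\[
N_+\max\{0,1+b\}+N_-\max\{0,1-b\}.
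\]
If $N_+\ge N_-$, this is $b^\ast=-1$, and then $V(w^\ast,b^\ast)=\prob\{y=-1\}$ and $\tilde s=N_-$. If $N_+<N_-$, it is $b^\ast=1$, and then $V(w^\ast,b^\ast)=\prob\{y=1\}$ and $\tilde s=N_+$. In both cases \eqref{three} gives $V(w^\ast,b^\ast)\in I(\tilde s)$.

Finally, a misclassified observation has $f(x^\ast,\delta)\ge1$, so the probability of misclassification is at most $V(w^\ast,b^\ast)$. \qed

\end{document}
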